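# The Uncrossing Relaxation of the Multilinear Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the multilinear polytope of every β-acyclic hypergraph in the original space of variables, which answers a question of Del Pia and Khajavirad. The description consists of uncrossing inequalities. These extend running intersection inequalities, and they are obtained by repeatedly replacing two sets with their intersection and union, or one set with a subset. We prove that uncrossing inequalities describe the multilinear polytope if and only if the hypergraph is β-acyclic, and that in this case every valid inequality with integer data is itself an uncrossing inequality. The family is redundant, and we show that the facets in it are as complicated as those of arbitrary rational polytopes. Given the vertices of a full-dimensional rational polytope $P$, we construct in polynomial time a β-acyclic hypergraph, in general of large rank, and a point of its multilinear polytope. The facets through this point correspond one-to-one to the facets of $P$ and reproduce their coefficients.

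**Keywords:** multilinear polytope • hypergraph acyclicity • running intersection inequalities • uncrossing • universality

## 1. Introduction

### 1.1. Multilinear Polytopes and Acyclic Hypergraphs

Let $G=(V,E)$ be a hypergraph, where $V$ is a nonempty finite set of nodes and $E$ is a set of subsets of $V$, each with at least two nodes. For $X\subseteq V$, define $z^X\in\{0,1\}^{V+E}$ by setting $z^X_v=1$ exactly when $v\in X$, and $z^X_e=1$ exactly when $e\subseteq X$. The *multilinear polytope* of $G$ is

$$\mathrm{MP}_G:=\operatorname{conv}\{z^X: X\subseteq V\}.$$

It is full dimensional (Del Pia and Khajavirad [7]). Optimizing a linear function over it amounts to optimizing a binary polynomial whose nonlinear monomials are the edges of $G$.

Much of the work on this polytope follows the hierarchy of Berge-acyclic, γ-acyclic, β-acyclic, and α-acyclic hypergraphs, each class containing the previous one. For three of these classes, a relaxation is known that is exact on the class and nowhere else. The standard linearization is exact precisely for Berge-acyclic hypergraphs (Buchheim et al. [4], Del Pia and Khajavirad [8]). The flower relaxation is exact precisely for γ-acyclic hypergraphs [8]. The complete edge relaxation, whose number of additional variables is exponential in the rank, is exact precisely for α-acyclic hypergraphs (Del Pia and Khajavirad [12]).

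The β-acyclic case is the missing one. Del Pia and Khajavirad [9] introduced running intersection inequalities and proved that they give the multilinear polytope when the hypergraph is β-acyclic and kite-free. They also observed that these inequalities do not suffice for all β-acyclic hypergraphs, whose facets they expected to be much more complicated. Later, Del Pia and Di Gregorio [6] gave a strongly polynomial optimization algorithm for the whole class. Del Pia and Khajavirad [10] obtained a polynomial-size extended formulation and exhibited facets that involve as many variables as there are edges. In the original space, however, only special cases have been described; another one is the hypergraph of all intervals of a line, which Andres et al. [1] treat in the language of lifted multicuts. The survey [11, section 4] lists the general case as open.

### 1.2. Our Contribution

We settle this question by giving a complete description and by determining how complicated its facets can be.

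First, we introduce *uncrossing inequalities*. Take a multiset of nodes and edges. Repeatedly replace two sets by their intersection and union, or replace one set by a subset. If the process ends with nodes, edges, and empty sets, then the sum of the initial variables is at most the sum of the final ones, where an empty set counts as the constant one. A running intersection inequality is the special case in which the sets are merged one after another into a single center edge. In general, several centers are assembled at the same time, and an intersection produced for one center may be used by another.

We prove that uncrossing inequalities describe $\mathrm{MP}_G$ if and only if $G$ is β-acyclic (Theorem 1). In fact, for such a hypergraph every valid inequality with integer data is an uncrossing inequality, with no scaling and no cancellation of auxiliary terms. Its derivation consists of polynomially many batches of identical steps, however large the coefficients are.

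This description is a rule that generates all valid inequalities, and not an irredundant list. Our second result shows what an irredundant list would have to contain. Every pointed rational polyhedral cone is linearly isomorphic to a face of the cone of valid inequalities for the multilinear polytope of some interval hypergraph (Theorem 2). Interval hypergraphs are β-acyclic, and the construction takes polynomial time; the rank is not bounded. Consequently, the facets of any full-dimensional rational polytope with a compact extended formulation can be read off the facets of a β-acyclic multilinear polytope of polynomial dimension (Corollary 3). This confirms the expectation of [9] in a strong form.

Several of our ingredients are known. The uncrossing step is a standard tool for submodular functions. Balister and Bollobás [2] apply it to multisets, under the name of compression, to obtain entropy inequalities, and our validity proof is the same as theirs. A precursor of the completeness statement is the result of Tchen [17] that pointwise ordered bivariate distribution functions with equal marginals and finite support are connected by a sequence of rearrangements. We eliminate nest points as in [6] and [10]; Section 3.4 explains the relation. Universality theorems are known for traveling salesman polytopes (Billera and Sarangarajan [3]), three-way transportation polytopes (De Loera and Onn [5]), and local marginal polytopes (Průša and Werner [16]). Those results concern faces of the polytope itself, whereas ours concerns faces of its cone of valid inequalities. Like [5] and [16], we begin by reducing a linear system to additions.

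### 1.3. Organization

Section 2 defines uncrossing inequalities and relates them to known cutting planes. Section 3 characterizes the hypergraphs for which they give the multilinear polytope. Section 4 presents the universality theorem and its consequences. The two main constructions are in Section 5.

## 2. The Uncrossing Relaxation

### 2.1. Uncrossing Families of Sets

A *family* is a finite multiset of subsets of $V$. The empty set is allowed, and different copies of one set are different members. We use two operations on a family:

- An *uncrossing step* replaces two members $A,A'$ by $A\cap A'$ and $A\cup A'$.
- A *shrinking step* replaces a member by one of its subsets.

Neither operation changes the number of members. A sequence of steps is a *derivation*, and its result is *derived* from the initial family. A *batch* is a run of consecutive steps that are copies of the same step.

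**Lemma 1.** *If $\mathcal C'$ is derived from $\mathcal C$, then it can be derived by a sequence of uncrossing steps followed by a sequence of shrinking steps.*

**Proof.** Regard $\mathcal C$ as a list, so that each step acts on one or two positions. Perform only the uncrossing steps of the given derivation, on the same positions. Intersection and union are monotone, so at every moment each position holds a superset of what it holds in the given derivation. Shrinking at the end gives $\mathcal C'$. □

### 2.2. Uncrossing Inequalities

Let $\bar E:=\{\emptyset\}\cup\{\{v\}:v\in V\}\cup E$, and write $z_{\{v\}}:=z_v$ and $z_\emptyset:=1$. Every linear inequality in $z$ with integer data, that is, with integer coefficients and right-hand side, can be written as

$$\sum_{A\in\mathcal A}z_A\le\sum_{B\in\mathcal B}z_B, \tag{1}$$

where $\mathcal A$ and $\mathcal B$ are families with members in $\bar E$. Denote by $\mathcal A(X)$ the number of members of $\mathcal A$ contained in $X$. Then (1) is valid for $\mathrm{MP}_G$ if and only if

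$$\mathcal A(X)\le \mathcal B(X)\qquad\forall X\subseteq V. \tag{2}$$

We call (1) an *uncrossing inequality* if a subfamily of $\mathcal B$ can be derived from $\mathcal A$. The sets that occur in the middle of the derivation need not belong to $\bar E$. The *uncrossing relaxation* $\mathrm{MP}^{\mathrm U}_G$ is the set of points that satisfy all uncrossing inequalities.

We also use a second relaxation. Let $\mathcal H$ be the set of functions $h:2^V\to\mathbb R_{\ge0}$ such that $h(\emptyset)=1$, $h(S)\ge h(T)$ whenever $S\subseteq T$, and

$$h(S)+h(T)\le h(S\cap T)+h(S\cup T)\qquad\forall S,T\subseteq V.$$

The *supermodular relaxation* $\mathrm{MP}^{\mathrm{SM}}_G$ consists of the restrictions of these functions to the nodes and edges of $G$.

**Proposition 1.** *For every hypergraph $G$, we have $\mathrm{MP}_G\subseteq \mathrm{MP}^{\mathrm{SM}}_G\subseteq \mathrm{MP}^{\mathrm U}_G$.*

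**Proof.** For each $X\subseteq V$, the function that equals one on the subsets of $X$ and zero elsewhere is in $\mathcal H$. Since $\mathcal H$ is convex, the first inclusion follows. For $h\in\mathcal H$, the sum of $h$ over a family does not decrease in an uncrossing or shrinking step. It also does not decrease when members are added, because $h\ge0$. This gives the second inclusion. □

### 2.3. Connections with Known Inequalities

Let $e_0\in E$, and let $e_1,\dots,e_m$ be edges that meet $e_0$. Put $U:=e_0\setminus(e_1\cup\dots\cup e_m)$ and $N_k:=e_0\cap e_k\cap(e_1\cup\dots\cup e_{k-1})$. Choose $u_k\in N_k$ whenever $N_k\neq\emptyset$, and let $\omega:=|U|+|\{k:N_k=\emptyset\}|$. Consider the inequality

$$\sum_{k=1}^m z_{e_k}+\sum_{v\in U}z_v\le z_{e_0}+\sum_{k:N_k\ne\emptyset}z_{u_k}+\omega-1. \tag{3}$$

When each $N_k$, $k\ge2$, is contained in one of $e_1,\dots,e_{k-1}$, this is a running intersection inequality with center $e_0$ [9]. Flower inequalities are those in which every $N_k$ is empty.

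**Proposition 2.** *Inequalities* (3) *and the inequalities of the standard linearization are uncrossing inequalities.*

**Proof.** Shrink each $e_k$ to $e_0\cap e_k$. List these sets, followed by the singletons of $U$, and uncross each set with the union of its predecessors. The result consists of $e_0$, the nonempty sets $N_k$, and $\omega-1$ empty sets. Shrinking each nonempty $N_k$ to $\{u_k\}$ gives (3). The case $m=0$ is the inequality $\sum_{v\in e_0}z_v\le z_{e_0}+|e_0|-1$. The inequalities $z_e\le z_v$, for $v\in e$, and $z_v\le1$ are single shrinking steps. Finally, $z_e\ge0$ corresponds to an empty family $\mathcal A$. □

The spanning-tree inequalities of Dettori and Di Gregorio [13] arise in the same way. One lists the edges so that each one follows its parent in the tree, and postpones all shrinking to the end.

**Example 1.** We write $123$ for $\{v_1,v_2,v_3\}$. The inequality

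$$z_{123}+z_{124}\le z_{12}+z_{1234}$$

is used in [9] to show that running intersection inequalities do not suffice for β-acyclic hypergraphs. It is a single uncrossing step. The inequality

$$z_{123}+z_{234}+z_{35}\le z_{1234}+z_{235}+z_3$$

has two centers. Uncrossing $123$ and $234$ gives the center $1234$ and the set $23$, which need not be an edge. Uncrossing $23$ and $35$ then gives the center $235$ and the node $3$. □

## 3. Convex Hull Characterizations

### 3.1. Hypergraph Acyclicity

A *β-cycle* is a sequence $v_1,e_1,\dots,v_t,e_t,v_{t+1}=v_1$, with $t\ge3$, of distinct nodes $v_1,\dots,v_t$ and edges $e_1,\dots,e_t$ such that $e_i\cap\{v_1,\dots,v_t\}=\{v_i,v_{i+1}\}$ for every $i$. A hypergraph without β-cycles is *β-acyclic*.

An ordering $v_1,\dots,v_n$ of $V$ is a *nest ordering* for a collection of sets if, for every $i$, the sets

$$S\cap\{v_i,\dots,v_n\},\qquad S\text{ in the collection},\ v_i\in S,$$

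are totally ordered by inclusion.

**Lemma 2** (Duris [14]). *A hypergraph is β-acyclic if and only if its edge set has a nest ordering.*

A nest ordering for $E$ is clearly also a nest ordering for $\bar E\cup\{V\}$.

### 3.2. A Necessary Condition for the Tightness of the Uncrossing Relaxation

**Proposition 3.** *If $G$ contains a β-cycle, then $\mathrm{MP}_G\ne \mathrm{MP}^{\mathrm{SM}}_G$.*

**Proof.** Let $v_1,e_1,\dots,v_t,e_t,v_1$ be a β-cycle. Denote by $r(S)$ the number of sets among $\{v_1\}$, $\{v_2\}$, and $\{v_3,\dots,v_t\}$ that meet $S$. The function $r$ is nondecreasing and submodular, and hence so is $\min\{r,2\}$. Therefore

$$h:=1-\tfrac12\min\{r,2\}$$

belongs to $\mathcal H$. Its restriction $z$ satisfies $z_{v_i}=1/2$ for all $i$ and $z_v=1$ for all other nodes. Moreover, $z_{e_1}=z_{e_2}=z_{e_t}=0$, and $z_{e_i}=1/2$ for $3\le i<t$.

Suppose that $z\in \mathrm{MP}_G$, so that $z$ is the expectation of $z^X$ for a random set $X$. With probability one, $X$ contains all nodes outside the cycle. Hence $z_{e_i}$ is the probability that $v_i,v_{i+1}\in X$. It follows that, with probability one, $X$ contains either all or none of $v_3,\dots,v_t$, and exactly one node from each of the pairs $\{v_1,v_2\}$, $\{v_2,v_3\}$, $\{v_t,v_1\}$. Thus $X$ contains exactly one node from each pair of $\{v_1,v_2,v_3\}$, which is impossible. □

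### 3.3. A Sufficient Condition for the Tightness of the Uncrossing Relaxation

The following statement about families of sets is the core of our description. We prove it in Section 5.1.

**Proposition 4.** *Let $\mathcal A$ and $\mathcal B$ be families with $|\mathcal A|=|\mathcal B|$ that satisfy* (2)*, and suppose that $\mathcal A\cup\mathcal B$ has a nest ordering. Then $\mathcal B$ can be derived from $\mathcal A$. The derivation can be chosen so that the two sets of each uncrossing step lie in a common member of $\mathcal B$, and so that it has $O(n^3M^2)$ batches. Here $n=|V|$, and $M$ is the number of distinct sets in $\mathcal A\cup\mathcal B$.*

We can now state our first main result.

**Theorem 1.** *For a hypergraph $G=(V,E)$, the following statements are equivalent:*

(i) *$G$ is β-acyclic;*

(ii) *every inequality with integer data that is valid for $\mathrm{MP}_G$ is an uncrossing inequality;*

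(iii) *$\mathrm{MP}_G=\mathrm{MP}^{\mathrm U}_G$;*

(iv) *$\mathrm{MP}_G=\mathrm{MP}^{\mathrm{SM}}_G$.*

*If they hold and* (1) *is valid, then a subfamily of $\mathcal B$ can be derived from $\mathcal A$ in $O(|V|^3(|V|+|E|)^2)$ batches, uncrossing only sets that lie in a common member of $\mathcal B$.*

**Proof.** Assume (i), and let (1) be valid. Taking $X=V$ in (2) shows that $t:=|\mathcal B|-|\mathcal A|\ge0$. Let $\mathcal A^+$ be obtained from $\mathcal A$ by adding $t$ copies of $V$. The pair $\mathcal A^+,\mathcal B$ satisfies (2), because nothing changes for $X\ne V$ and equality holds for $X=V$. By Lemma 2 and Proposition 4, $\mathcal B$ can be derived from $\mathcal A^+$.

By Lemma 1, we may perform all uncrossing steps first. An uncrossing step that involves a copy of $V$ leaves the family unchanged, so we may omit the steps that involve the added copies. Discarding these copies, we obtain a derivation from $\mathcal A$ of a subfamily $\mathcal B'$ of $\mathcal B$. This proves (ii). By Proposition 1, the pair $\mathcal A,\mathcal B'$ satisfies (2), and $|\mathcal A|=|\mathcal B'|$. Applying Proposition 4 to this pair gives the last assertion of the theorem.

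Since $\mathrm{MP}_G$ is described by inequalities with integer data, (ii) and Proposition 1 imply (iii). Proposition 1 also shows that (iii) implies (iv). Finally, (iv) implies (i) by Proposition 3. □

Condition (2) involves only the sets that occur in the inequality. Hence Theorem 1 also gives information about hypergraphs with cycles.

**Corollary 1.** *Let $G$ be any hypergraph. A valid inequality for $\mathrm{MP}_G$ with integer data is an uncrossing inequality whenever the edges with nonzero coefficients form a β-acyclic hypergraph.*

### 3.4. Connections with the Extended Formulation

The extended formulation in [10] has one variable for each of polynomially many subsets of $V$, and its inequalities hold for every function in $\mathcal H$. The implication from (i) to (iv) can therefore also be deduced from that formulation.

Statement (ii) is stronger. Projection shows only that a valid inequality is a nonnegative combination of inequalities in which the additional variables cancel. In such a combination the multipliers may be fractional, and two steps may each consume a set that the other produces. Theorem 1 gives an integral derivation in which every set is produced before it is used, as in the construction of running intersection inequalities. It does not improve the known running times for optimization.

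## 4. Universality of the Facet-Defining Inequalities

For a full-dimensional polytope $P\subset\mathbb R^d$, with $d\ge1$, let

$$K(P):=\{(c_0,c)\in\mathbb R^{1+d}: c_0+c^\top x\ge0\ \ \forall x\in P\}$$

be its cone of valid inequalities. This cone is pointed, and its face lattice is the reverse of the face lattice of $P$. In particular, its extreme rays are the facet-defining inequalities. For $x^\circ\in P$, the valid inequalities that are tight at $x^\circ$ form a face $K(P,x^\circ)$ of $K(P)$. The faces of $K(P,x^\circ)$ correspond to the faces of $P$ that contain $x^\circ$.

An *interval hypergraph* is one whose nodes can be ordered so that every edge consists of consecutive nodes. Such an order is a nest ordering, so interval hypergraphs are β-acyclic. Our second main result is proved in Section 5.2.

**Theorem 2.** *Let $D$ be an integer matrix with $r\ge1$ columns, let $L\in\mathbb Q^{d\times r}$, and let*

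$$Q:=\{y\in\mathbb R^r: y\ge0,\ Dy=0\}.$$

*In polynomial time, one can construct an interval hypergraph $G=(V,E)$, distinct edges $e_1,\dots,e_d$, and a rational point $z^\circ\in \mathrm{MP}_G$ with the following property. There is a linear bijection $\Phi:Q\to K(\mathrm{MP}_G,z^\circ)$ such that the coefficient of $z_{e_i}$ in $\Phi(y)$ is $(Ly)_i$ for all $y\in Q$ and all $i$. If $L$ is integer, then $|V|+|E|$ is at most linear in the encoding length of $D$ and $L$.*

Every pointed rational cone is linearly isomorphic to a cone of the form $Q$, through its slack vectors. We apply this to $K(P)$.

**Corollary 2.** *Let $P\subset\mathbb R^d$ be a full-dimensional polytope, given as the convex hull of a list of rational points. In polynomial time, one can construct an interval hypergraph $G$, edges $e_0,\dots,e_d$, and a rational point $z^\circ\in \mathrm{MP}_G$ such that:*

(i) *restricting to the coefficients of $z_{e_0},\dots,z_{e_d}$ is a bijection from the facet-defining inequalities of $\mathrm{MP}_G$ that are tight at $z^\circ$ to the facet-defining inequalities $(c_0,c)$ of $P$;*

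(ii) *the lattice of faces of $\mathrm{MP}_G$ that contain $z^\circ$ is isomorphic to the face lattice of $P$.*

**Proof.** Let $p_1,\dots,p_r$ be the given points. The linear map $(c_0,c)\mapsto(c_0+c^\top p_j)_{j=1}^r$ is injective, because $P$ is full dimensional. Compute a left inverse $L$ of this map and an integer matrix $D$ whose kernel is its range. Then $L$ maps $Q$ bijectively onto $K(P)$. By Theorem 2, restriction to $e_0,\dots,e_d$ is a linear bijection from $K(\mathrm{MP}_G,z^\circ)$ onto $K(P)$. Both statements follow. □

The list of points can be replaced by an extended formulation, which may be exponentially shorter.

**Corollary 3.** *Let $P=\{Tx: Ax=b,\ x\ge0\}\subset\mathbb R^d$ be a full-dimensional polytope, where $A$, $b$, and $T$ are rational. In time polynomial in the encoding length of $A,b,T$, one can construct an interval hypergraph $G$ and edges $e_0,\dots,e_d$ such that every facet-defining inequality $(c_0,c)$ of $P$ is the vector of coefficients of $z_{e_0},\dots,z_{e_d}$ in some facet-defining inequality of $\mathrm{MP}_G$.*

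**Proof.** By linear programming duality, $(c_0,c)\in K(P)$ if and only if some $\mu$ satisfies $A^\top\mu\le T^\top c$ and $c_0+b^\top\mu\ge0$. Add slack variables, write each free variable as a difference of nonnegative variables, and clear denominators. This gives $K(P)=L(Q)$, with $Q$ and $L$ as in Theorem 2. The cone $Q$ is generated by its extreme rays, so every extreme ray of the pointed cone $L(Q)$ is the image of an extreme ray of $Q$. The map $\Phi$ sends that ray to a facet-defining inequality of $\mathrm{MP}_G$. □

Thus a list of the facets of all β-acyclic multilinear polytopes would contain the facets of every full-dimensional rational polytope. For polytopes with compact rational extended formulations, it would do so with only a polynomial increase in dimension. We record two quantitative consequences.

**Corollary 4.** *The following statements hold for interval hypergraphs.*

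(i) *Every rational vector occurs as a subvector of the coefficients of a facet-defining inequality. There is a sequence of hypergraphs with facets in which the ratio of two nonzero coefficients is $2^{\Omega(|V|+|E|)}$.*

(ii) *Given $G$ and a rational point of $\mathrm{MP}_G$, it is #P-hard to count the facets that contain this point.*

**Proof.** For (i), apply Theorem 2 with $r=1$, with $D=0$, and with the given vector as the only column of $L$. Then $Q$ is a ray, so $\Phi(1)$ defines a facet. For the vector $(1,2^k)$, we obtain $|V|+|E|=O(k)$. Statement (ii) follows from Corollary 2, because counting the facets of the convex hull of given rational points is #P-hard (Linial [15]). □

The exponent in (i) is optimal up to a logarithmic factor. Indeed, the facets of any full-dimensional 0/1 polytope in $\mathbb R^m$ can be written with integer coefficients of absolute value $2^{O(m\log m)}$ (Ziegler [18]). By contrast, the coefficients of a running intersection inequality are bounded by the number of its neighbors, or by one if it has none.

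## 5. Technical Proofs

### 5.1. Proof of Proposition 4

Let $v_1,\dots,v_n$ be a nest ordering for $\mathcal A\cup\mathcal B$. We build all members of $\mathcal B$ simultaneously, in one stage for each node.

#### 5.1.1. The Invariant

At the start of stage $i$, let $W:=\{v_i,\dots,v_n\}$. The nodes outside $W$ are *processed*, and the *trace* of a set $S$ is $S\cap W$. We maintain a family $\mathcal C$ derived from $\mathcal A$. Each member of $\mathcal C$ is either *free* or *assigned* to one member of $\mathcal B$. For $X\subseteq W$, define

$$\varphi(X):=|\{B\in\mathcal B:B\cap W\subseteq X\}|-|\{C\in\mathcal C:C\cap W\subseteq X\}|.$$

Since $|\mathcal C|=|\mathcal B|$, we always have $\varphi(W)=0$. The following properties will hold at the start of every stage:

(a) The trace of each member of $\mathcal C$ is the trace of a member of $\mathcal A\cup\mathcal B$.

(b) $\varphi(X)\ge0$ for every $X\subseteq W$.

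(c) Free members are contained in $W$. A member assigned to $B$ is contained in $B$ and contains a processed node.

(d) For each $B\in\mathcal B$ and each processed node $u\in B$, exactly one member assigned to $B$ contains $u$.

Initially $\mathcal C=\mathcal A$ and all members are free. Then (b) is the hypothesis (2), and the other properties are immediate.

#### 5.1.2. Processing a Node

Let $v:=v_i$. The distinct traces of the members of $\mathcal A\cup\mathcal B$ that contain $v$ form a chain

$$T_1\subset T_2\subset\dots\subset T_k,\qquad k\le M.$$

By (a), every member of $\mathcal B$ or $\mathcal C$ that contains $v$ has one of these traces. If its trace is $T_j$, we say that it has *level* $j$. Members that do not contain $v$ have no level. If $k=0$, the invariant carries over to the next stage with no change, so assume that $k\ge1$.

Let $\sigma_j$ be the number of members of $\mathcal B$ of level at most $j$, minus the number of members of $\mathcal C$ of level at most $j$. If $T_j$ is the largest set of the chain contained in $X\subseteq W$, then

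$$\varphi(X)=\varphi(X\setminus\{v\})+\sigma_j. \tag{4}$$

Taking $X=W$ and using (b), we obtain $\sigma_k\le0$.

**Claim 1.** By shrinking steps that preserve (a)–(d), we can achieve $\sigma_j\le0$ for all $j$.

**Proof of Claim.** Consider $j=k-1,\dots,1$ in this order. As long as $\sigma_j>0$, the inequality $\sigma_{j+1}\le0$ shows that some $C\in\mathcal C$ has level $j+1$. Delete the nodes of $T_{j+1}\setminus T_j$ from $C$. This lowers $\sigma_j$ by one and leaves the other numbers $\sigma_\ell$ unchanged.

The value $\varphi(X)$ changes only if $T_j\subseteq X$ and $T_{j+1}\not\subseteq X$, and then it decreases by one. For these sets, (4) and (b) give $\varphi(X)\ge\sigma_j\ge1$ before the step. Hence (b) is preserved. The new trace of $C$ is $T_j$, and no processed node is deleted, so (a), (c), and (d) are preserved as well. □

All uncrossing steps in the rest of this stage involve two members that contain $v$. Their traces are nested, so the intersection and the union have the same two traces. Such a step therefore preserves (a), (b), and all numbers $\sigma_j$.

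**Claim 2.** By uncrossing steps that preserve (a)–(d), we can achieve that, for each $B\in\mathcal B$, at most one member assigned to $B$ contains $v$.

**Proof of Claim.** Suppose that $C$ and $C'$ are assigned to $B$ and both contain $v$. Uncross them, assign $C\cup C'$ to $B$, and make $C\cap C'$ free. By (c) and (d), the intersection contains no processed node, so (c) and (d) remain true. Each such step reduces the number of assigned members, and hence the process ends. □

Call a member $B\in\mathcal B$ with $v\in B$ *served* if some member assigned to it contains $v$, and *unserved* otherwise. If $B$ is served, denote that member by $C_B$. Since $C_B\subseteq B$, the level of $C_B$ is at most the level of $B$. By (c), every assigned member that contains $v$ is of the form $C_B$.

Let $\tau_j$ be the number of unserved members of $\mathcal B$ of level at most $j$, minus the number of free members of $\mathcal C$ of level at most $j$. Comparing the two definitions gives

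$$\sigma_j=\tau_j-\big|\{B\text{ served}:\ \operatorname{level}(C_B)\le j<\operatorname{level}(B)\}\big|. \tag{5}$$

In particular, $\tau_k=\sigma_k\le0$.

**Claim 3.** By uncrossing steps that preserve (a)–(d) and the conclusion of Claim 2, we can achieve $\tau_j\le0$ for all $j$.

**Proof of Claim.** Consider $j=k-1,\dots,1$ in this order. As long as $\tau_j>0$, the inequality $\tau_{j+1}\le0$ shows that there is a free member $F$ of level $j+1$. By (c), $F=T_{j+1}$. Since $\sigma_j\le0<\tau_j$, Equation (5) provides a served member $B$ with

$$\operatorname{level}(C_B)\le j<\operatorname{level}(B).$$

In particular, $F\subseteq B$. Uncross $C_B$ and $F$. Assign the union to $B$, and make the intersection free.

The union is contained in $B$, contains $v$, and has the same processed nodes as $C_B$. The intersection is the trace of $C_B$, so it is contained in $W$ and has level at most $j$. Hence (c), (d), and the conclusion of Claim 2 are preserved, and the set of served members does not change. A free member of level $j+1$ has been replaced by one of level at most $j$. Thus $\tau_j$ decreases by one, and no $\tau_\ell$ increases. □

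We now finish the stage. Sort the unserved members of $\mathcal B$ by level, and do the same with the free members that contain $v$. Since $\tau_j\le0$ for all $j$, the $m$th unserved member $B$ has level at least that of the $m$th free member, which in particular exists. This free member equals its trace, so it is contained in $B$. Assign it to $B$. After doing so for all $m$, every member of $\mathcal B$ that contains $v$ is served by exactly one member of $\mathcal C$. Finally, delete $v$ from all remaining free members.

Properties (c) and (d) now hold with $v$ processed. The deletion does not affect traces on $W\setminus\{v\}$, so (a) holds for the next stage. For $X\subseteq W\setminus\{v\}$, the new value of $\varphi(X)$ is the value that $\varphi(X\cup\{v\})$ had just before the deletion. Hence (b) also holds for the next stage.

#### 5.1.3. Completing the Derivation

After stage $n$ we have $W=\emptyset$. By (c), all free members are empty. By (c) and (d), the members assigned to a nonempty $B\in\mathcal B$ form a partition of $B$, and nothing is assigned to an empty member. Uncrossing the parts of each partition one after another produces $B$ together with empty sets. The resulting family has the same nonempty members as $\mathcal B$, with the same multiplicities, and it has $|\mathcal B|$ members. It is therefore equal to $\mathcal B$. Every uncrossing step that we performed involved two subsets of one member of $\mathcal B$.

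#### 5.1.4. The Number of Batches

Partition $\mathcal B$ into *packets*, so that the members of a packet are equal sets and have identical families of assigned members. Initially there are at most $M$ packets. By (c) and (d), at most $n$ members are assigned to any one member of $\mathcal B$. Free members of the same level are equal sets, so they can be handled in one batch.

In Claims 1 and 3, for each $j$, apply a step to a whole packet at once, until the required number of steps is reached. Only the last batch for this $j$ may cover part of a packet, which then splits in two. Claim 2 splits no packet. In the assignment at the end of the stage, keep each packet consecutive in the sorted list. A packet then splits only when the free members of some level are used up.

Each stage therefore creates at most $3M$ new packets, and the number of packets never exceeds $\pi:=M(3n+1)$. A stage uses $O(Mn\pi)$ batches, and Section 5.1.3 uses at most $n\pi$. The total is $O(n^3M^2)$. □

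### 5.2. Proof of Theorem 2

We represent $Q$ by a simple linear system, the system by weighted rectangles in the plane, and the corners of the rectangles by edges.

#### 5.2.1. Reduction to Additions

**Claim 4.** In polynomial time, one can construct a system in nonnegative variables $y_1,\dots,y_s$, with equations of the forms

$$y_a=y_b\quad(a\ne b)\qquad\text{and}\qquad y_a+y_b=y_c,$$

together with pairs of distinct indices $(\alpha_i,\beta_i)$, $i=1,\dots,d$, that have the following properties. Projection on the first $r$ variables maps the solution cone $Q'$ bijectively onto $Q$. On $Q'$, the difference $y_{\alpha_i}-y_{\beta_i}$ equals the $i$th entry of $L(y_1,\dots,y_r)^\top$. If $L$ is integer, the numbers of variables and equations are linear in the encoding length of $D$ and $L$.

**Proof of Claim.** A linear form whose coefficients are integers greater than one can be evaluated by repeated doubling and addition. The number of additions is linear in its encoding length, and each addition stores its result in a new variable.

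Write each row of $D$ as $g-g'$, where the entries of $g$ and $g'$ are integers greater than one. Evaluate both forms in $y_1,\dots,y_r$ and equate the results. Write the $i$th row of $L$ as $(g-g')/\delta$, with $g,g'$ of the same kind and an integer $\delta\ge2$; for an integer row take $\delta=2$. Introduce new variables $y_{\alpha_i}$ and $y_{\beta_i}$, and impose in the same way

$$\delta y_{\alpha_i}=\sum_{j=1}^r g_jy_j,\qquad \delta y_{\beta_i}=\sum_{j=1}^r g'_jy_j.$$

Every new variable is determined as a nonnegative linear combination of $y_1,\dots,y_r$, and the claim follows. □

#### 5.2.2. An Arrangement of Rectangles

All intervals below have the form $[a,b)$, and a rectangle is a product of two such intervals. We call the factors its horizontal and vertical ranges.

We first create tall rectangles, called *bars*: one for each variable, and two for each equation $y_a+y_b=y_c$. The horizontal ranges of the two bars of an equation overlap, and neither contains the other. All other pairs of horizontal ranges are separated by gaps. A *column* is a maximal interval of the horizontal axis that is covered by a fixed nonempty set of bars. Thus each variable has one column, and each addition has a left, a middle, and a right column.

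Next we list ordered pairs of columns, called *links*:

- For an equation $y_a=y_b$, link the columns of $y_a$ and $y_b$.
- For an equation $y_a+y_b=y_c$, link the columns of $y_a$, $y_b$, and $y_c$ to its left, right, and middle columns, respectively.
- For $i=1,\dots,d$, link the column of $y_{\alpha_i}$ to that of $y_{\beta_i}$. We call these the *output links*.

There is a gap between the two columns of each link. Number the links $1,\dots,\Lambda$, and let the vertical range of every bar contain $[0,\Lambda+1]$.

For link $\ell$, choose an interval $I_\ell$ in the interior of its first column and an interval $J_\ell$ in the interior of its second column. Add the following rectangles, all with vertical ranges strictly between $\ell-1/2$ and $\ell+1/2$:

- A *beam*, whose horizontal range extends beyond all bars on both sides.
- Three *covers*. Removing $I_\ell$ and $J_\ell$ from the horizontal range of the beam leaves three intervals. These are the horizontal ranges of the covers, except that the two outer ones extend slightly beyond the ends of the beam. The vertical range of each cover contains that of the beam in its interior.
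- For an output link only, a *patch*. Its horizontal range lies inside the second column and contains $J_\ell$ in its interior. Its vertical range contains that of the beam in its interior.

We make these choices so that no two rectangles have sides on a common horizontal or vertical line. This is possible because no two sides are required to be aligned.

In the beam of link $\ell$, choose five *test points*: one above $I_\ell$, one above $J_\ell$, and, for each cover, one that lies in the cover and in no bar. The last three points exist because the beam extends beyond all bars and there is a gap between the two columns.

Given real weights $\lambda_R$ for the rectangles $R$, define the function

$$w_\lambda:=\sum_R\lambda_R\mathbf 1_R$$

on the plane. Let $Q''$ be the cone of weight vectors for which $w_\lambda$ is nonnegative everywhere and zero at all test points.

**Claim 5.** Reading the weights of the bars of the variables is a linear bijection from $Q''$ onto $Q'$. If $\lambda$ corresponds to $y$, then the patch of the $i$th output link has weight $y_{\alpha_i}-y_{\beta_i}$.

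**Proof of Claim.** Define the *value* of a column as the total weight of the bars that cover it. Consider link $\ell$, and let $\xi$ and $\eta$ be the values of its first and second columns. The function $w_\lambda$ vanishes at the five test points of this link exactly when the following conditions hold:

- The beam has weight $-\xi$, and each cover has weight $\xi$.
- The patch has weight $\xi-\eta$ if there is a patch, and $\xi=\eta$ otherwise.

Now let $\lambda\in Q''$, and let $y$ be the vector of weights of the bars of the variables. At height zero only bars are present, so $y\ge0$. The links show that the two bars of an addition $y_a+y_b=y_c$ have weights $y_a$ and $y_b$, and that $y$ satisfies all equations. Thus $y\in Q'$, and all weights are linear functions of $y$.

Conversely, let $y\in Q'$ and define the weights by these rules. Then $w_\lambda$ vanishes at the test points, and it remains to check that $w_\lambda\ge0$. All bars have nonnegative weights. A point of the plane lies in the rectangles of at most one link, say $\ell$. The bars and the patch of this link, if there is one, together contribute a nonnegative amount, because on the patch their total weight is $\xi\ge0$. The beam and the covers also contribute a nonnegative amount, except at points of the beam above $I_\ell$ or $J_\ell$. At those points they contribute $-\xi$, while the bars and the patch contribute $\xi$. Hence $w_\lambda\ge0$. □

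#### 5.2.3. The Hypergraph

Let $N$ be twice the number of rectangles. Only the order of the coordinates matters. After increasing transformations of the two axes, we may therefore assume that the vertical sides have coordinates $1,\dots,N$, and that the horizontal sides do too. Each of these lines contains exactly two corners, namely the ends of one side.

The function $w_\lambda$ is now constant on each square $[p,p+1)\times[q,q+1)$ with integer $p,q$, and it is zero outside $[1,N)^2$. In particular, we may round the test points down to integer points.

Let $V$ consist of the nodes $u_N,\dots,u_1,v_1,\dots,v_N$, in this order. For $0\le p,q\le N$, put

$$e(p,q):=\{u_1,\dots,u_p\}\cup\{v_1,\dots,v_q\}.$$

Let $E$ consist of the sets $e(i,j)$ for which $(i,j)$ is a corner of a rectangle. Then $G=(V,E)$ is an interval hypergraph with $|V|=|E|=2N$. For a rectangle $R=[i,i')\times[j,j')$, define

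$$\rho_R(z):=z_{e(i,j)}-z_{e(i',j)}-z_{e(i,j')}+z_{e(i',j')}.$$

For $X\subseteq V$, let $p(X)$ and $q(X)$ be the largest numbers $p$ and $q$ such that $e(p,q)\subseteq X$. We have $e(i,j)\subseteq X$ if and only if $i\le p(X)$ and $j\le q(X)$. Therefore

$$\sum_R\lambda_R\,\rho_R(z^X)=w_\lambda\big(p(X),q(X)\big). \tag{6}$$

Every pair in $\{0,\dots,N\}^2$ arises as $(p(X),q(X))$ for some $X$.

Let $\mathcal X$ consist of the empty set, all singletons, the sets $e(p,q)$ with $p=N$ or $q=N$, and the sets $e(p,q)$ for which $(p,q)$ is a test point. Let $z^\circ$ be the average of the points $z^X$, $X\in\mathcal X$.

**Claim 6.** The map that sends $\lambda$ to the inequality $\sum_R\lambda_R\,\rho_R(z)\ge0$ is a linear bijection from $Q''$ onto $K(\mathrm{MP}_G,z^\circ)$.

**Proof of Claim.** Let $\lambda\in Q''$. By (6), the inequality is valid. It is tight at every $z^X$ with $X\in\mathcal X$, because $w_\lambda$ vanishes at the test points and outside $[1,N)^2$. The map is injective, since $\lambda_R$ is the coefficient of the edge given by the lower left corner of $R$.

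Conversely, let $c_0+c^\top z\ge0$ be valid and tight at $z^\circ$. It is then tight at every $z^X$ with $X\in\mathcal X$. The empty set gives $c_0=0$, and the singletons give $c_v=0$ for all $v\in V$. The sets $e(p,N)$ give

$$\sum_{\text{corners }(i,j):\ i\le p}c_{e(i,j)}=0,\qquad p=0,\dots,N.$$

Subtracting consecutive equations shows that the two corners of each vertical side have opposite coefficients. The sets $e(N,q)$ give the same conclusion for the horizontal sides. Hence $c^\top z=\sum_R\lambda_R\,\rho_R(z)$ for some $\lambda$. By (6), validity implies $w_\lambda\ge0$, and tightness implies that $w_\lambda$ vanishes at the test points. Thus $\lambda\in Q''$. □

Let $\Phi$ be the composition of the bijections given by Claims 4, 5, and 6. Let $e_i$ be the edge given by the lower left corner of the patch of the $i$th output link. Its coefficient in $\Phi(y)$ is the weight of this patch, which equals $(Ly)_i$. The number of rectangles is linear in $d$ and in the numbers of variables and equations of Claim 4, and $|\mathcal X|=O(N)$. The bounds on the size and on the running time follow. □
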